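# Generic identification of an unknown first stage and of causal effects when the outcome is complete

Claude

*Autonomous unpublished manuscript*

**Abstract**:

We consider a nonseparable instrumental variable model with $n$ continuous treatments, an unknown first stage, and $n$ instruments that act nonsingularly on every subject. We restrict attention to models whose outcome is complete for the first-stage heterogeneity, at a rate fixed in advance. The $n$ instruments do not in general identify the average causal effect. With one more instrument and a first stage that is generic in the sense of Baire category, the data identify the distribution of the subjects' treatment response functions, and the average effect at $x$ over the subjects who can be moved to $x$. This holds whatever the dimension of the heterogeneity. Among smooth models with a polynomial rate, and with more instruments than latent dimensions, the same distribution is identified for almost every full-rank polynomial first stage of high degree, as are the effects if the instrument is complete.

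## 1) Introduction

This paper asks whether instruments can reveal the average effect of a continuous treatment when subjects differ, in many unobserved ways, in how they respond to the instruments. We use the structural equations of Wong (2021),

$$Y=f(X,U),\qquad X=g(Z,V). \qquad (1)$$

Here $Z$ is independent of $U$, and $V$ is the part of $U$ that enters the first stage. The functions $f,g$ and the distribution of $U$ are unknown. With $h=\partial f/\partial x$, the targets are

$$\theta(x)=Eh(x,U),\qquad \phi(z)=E(h(X,U)\mid Z=z).$$

Wong identified $\phi$ when $\partial Y/\partial X$ and $\partial X/\partial Z$ are uncorrelated given $Z$, and left open what is needed to reach $\theta$. Two examples show the difficulty.

Example 1: Let $Y=U_1X+U_2$ and $X=V_1Z+V_2$. If subjects who gain more from treatment also respond more to encouragement, then $U_1$ and $V_1$ are correlated and Wong's condition fails. Nor can $V$ be recovered from $(X,Z)$ and used as a control variable. This example is continued in section 2.

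Example 2: Let $X$ be a vector of $n$ prices, each depending in an unknown way on cost shifters $Z$ and on $d>n$ demand and cost shocks $V$. The market outcomes are $Y=F(X,V)+\varepsilon$, with $F$ and the distribution of $\varepsilon$ unknown. The outcomes carry information about $V$, but all of them may be affected by $X$, so none is a negative control. This example is continued in sections 3 and 4.

Our approach is to identify the first stage itself, that is, the distribution of the *response function* $\Gamma=g(\cdot,V)$, although each subject is seen at only one value of $Z$. We assume that $n$ of the instruments act nonsingularly on every subject, and that the outcome is complete for $V$ at a prescribed rate. The main result is that, within this class, $n+1$ instruments generically identify the distribution of $\Gamma$ and the function $\phi$. They also identify $\theta(x)$ at each $x$ to which almost every subject can be moved. No uncorrelatedness, additivity, or monotonicity in the unobservables is required, and $V$ may be infinite dimensional. The number $n+1$ cannot be lowered.

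Earlier identification results restrict one of the two equations. Newey and Powell (2003) assumed an additive outcome error, and Chernozhukov and Hansen (2005) assumed rank similarity. Wong (2022) reached $\theta$ under a further uncorrelatedness condition. Imbens and Newey (2009), Torgovitsky (2015) and Holovchak et al. (2025) assumed one monotone first-stage error per treatment, and Gunsilius (2026) assumed cyclic monotonicity.

For richer first stages, much of what is known is negative. Kasy (2011) showed that control variables generally do not exist. Hoderlein, Holzmann and Meister (2017) proved non-identification in Example 1. Kasy (2014) sought identification from monotonicity in the instrument with unrestricted heterogeneity, but the argument turned out to need a restriction on the heterogeneity (Hoderlein, Holzmann, Kasy and Meister 2017). Without such a restriction, Chernozhukov et al. (2026) identified compliance-weighted effects. For discrete treatments, Lee and Salanié (2018) and Navjeevan, Pinto and Santos (2023) allowed multidimensional types, with the form of the selection rule or the possible types given.

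Our use of completeness is closest to that of Miao, Geng and Tchetgen Tchetgen (2018) and of Xu and Gretton (2023), who use the outcome itself as a proxy. Both need a proxy known to be unaffected by treatment. Andrews (2017) studied completeness as a generic property. We know of no earlier result that recovers an unknown nonparametric first stage with more latent dimensions than treatments.

Sections 2, 3 and 4 treat $n$ instruments, more than $n$ instruments, and more instruments than latent dimensions. Section 5 contains the proofs.

## 2) The case of $n$ instruments

We first fix the setting for all three cases. The instrument has a positive density on a bounded open rectangle $\mathbf Z\subset R^m$, and we write $z=(t,s)$ with $t\in R^n$. The treatment lies in $R^n$, and the outcome is a scalar or a vector. A *model* consists of (1) and a distribution for $U$ on a standard Borel space, such that

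i) $Z$ is independent of $U$, and $V$ takes values in a compact metric space $\mathbf V$;

ii) $g$ is $C^\infty$ in $z$ on $\bar{\mathbf Z}$, it and its $z$-derivatives are continuous in $(z,v)$, and $g_t=\partial g/\partial t$ is nonsingular everywhere;

iii) $f(x,U)$ is integrable, $f$ is $C^1$ in $x\in R^n$, and $h$ is bounded.

For $n=1$, condition (ii) makes each subject's treatment strictly monotone in the first instrument. A model is *smooth of dimension $d$* if $\mathbf V$ is a closed rectangle in $R^d$ and $g$ is $C^\infty$ in $(z,v)$.

The outcome is *complete* if, for every $x$ and bounded $u$, $E(u(V)\mid f(x,U))=0$ implies $u(V)=0$ almost surely. By the Hahn–Banach theorem, this says that the variables $E(b(f(x,U))\mid V)$ with $b$ bounded are dense in $L^1(V)$. We need a quantitative version. A *unit function* is a function on $\mathbf V$ that is bounded by 1 and has Lipschitz constant at most 1.

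<u>Definition</u>: Let $\Omega\ge1$ be nondecreasing. A model belongs to $\mathcal M(\Omega)$ if each bounded set of treatment values has a constant $C$ with the following property. For every $x$ in the set, unit function $w$ and $k\ge1$, there is a function $b$ with

$$|b|\le C\,\Omega(Ck),\qquad E\big|w(V)-E(b(f(x,U))\mid V)\big|\le 1/k .$$

This condition does not involve $g$. Models in $\mathcal M(\Omega)$ may have different latent spaces.

Every model with a complete outcome belongs to some $\mathcal M(\Omega)$. Indeed, $b$ can be taken continuous, and one $b$ then serves a neighborhood of $(x,w)$. The pairs $(x,w)$ with $|x|\le k$ form a compact set, so finitely many $b$ suffice for each $k$.

<u>Theorem 1</u>: Let $m=n$, and consider a smooth model in $\mathcal M(\Omega)$ with each $g(\cdot,v)$ injective on $\bar{\mathbf Z}$. Suppose that

i) $U=(V,\varepsilon)$ with independent components, and $V$ has a smooth positive density on $\mathbf V$;

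ii) $f$ is smooth in $(x,v)$, with derivatives that are bounded for bounded $x$;

iii) at some point $x_0=g(z_0,v_0)$ with $(z_0,v_0)$ interior, $\partial_vM(x_0,v_0)$ and $\partial_vg_l(z_0,v_0)$ are linearly independent, for some $l$ and some component $M(x,v)$ of $Ef(x,v,\varepsilon)$.

Then another smooth model in $\mathcal M(\Omega)$ gives the same distribution of $(Y,X,Z)$ and a different $\theta(x_0)$.

<u>Example 1</u> (continued): Let $V$ be uniform on $[1,2]^2$, $U_1=V_1$ and $U_2=\varepsilon_1$. Record a second outcome $V_2+X+\varepsilon_2$ and a third outcome $V_1+X+\varepsilon_3$, with independent normal errors, so that the outcome is complete. The gradients in (iii) are $(x_0,0)$ and $(z_0,1)$. Thus $\theta(x_0)$ is not identified in $\mathcal M(\Omega)$ at any interior $x_0\ne0$.

## 3) The case of more than $n$ instruments

We consider the following features of a model.

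(A) The distribution of $\Gamma$.

(B) For every $x$, the joint distribution of $\Gamma$ and $f(x,U)$ on the event $\{x\in\Gamma(\mathbf Z)\}$.

(C) The function $\phi$, and $E[h(x,U)\,I(x\in\Gamma(\mathbf Z))]$ for every $x$.

The last quantity equals $\theta(x)$ when almost every subject can be moved to $x$. The others involve no large support condition.

Fix $\mathbf V$, and let $\mathcal G$ be the set of first stages satisfying condition (ii) of the model, with the topology of uniform convergence of each $z$-derivative. If $\mathbf V$ is a rectangle, we may instead take the first stages that are $C^\infty$ in $(z,v)$, with the $C^\infty$ topology. The theorem holds for both choices. In each, $\mathcal G$ is open in a Fréchet space. A subset is *residual* if it contains a countable intersection of open dense sets, and such a subset is dense.

<u>Theorem 2</u>: Let $m\ge n+1$. For every $\mathbf V$ and $\Omega$ there is a residual set $\mathcal G_0\subset\mathcal G$ with the following property. If the true first stage is in $\mathcal G_0$, then every model in $\mathcal M(\Omega)$ that gives the true distribution of $(Y,X,Z)$ has the true features (A), (B) and (C).

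The competing model need not be generic, and its latent space is arbitrary. The set $\mathcal G_0$ does not depend on $f$ or on the distribution of $U$.

The idea is as follows. Suppose a signed weighting of the instrument values cancels the observed outcome distribution at $X=x$. In a model with a complete outcome, it must then cancel for each subject separately. An extra instrument generically supplies enough nearly cancelling weightings to exclude every response function outside the true family.

<u>Example 2</u> (continued): Let $\varepsilon$ be independent of $V$, and let $F(x,\cdot)$ have a Lipschitz inverse, locally uniformly in $x$. Extend $w\circ F(x,\cdot)^{-1}$ to a compactly supported Lipschitz function. Smooth it with a kernel whose Fourier transform vanishes outside a ball of radius $Ck$, and divide its Fourier transform by that of the error distribution. For normal errors this gives a function $b$ as in the definition, with $\Omega(k)=\exp(k^2)$. So one class contains all such $F$ and all error covariances, and $n+1$ cost shifters generically suffice for any number of shocks.

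A scalar outcome can also be complete. Let $f(x,U)$ have conditional density $1+\sum_jc_j(x)w_j(v)\cos 2\pi jy$ on $[0,1]$, where the $w_j$ have dense span in $C(\mathbf V)$ and the $c_j$ are nonzero and sufficiently small. Then $b(y)=\cos2\pi jy$ recovers a multiple of $w_j$.

Theorem 2 concerns identification only, and gives no rate of estimation. Its proof uses small rapid oscillations of $g$, so it says nothing about any specified first stage. The next result needs no such oscillations.

## 4) The case of more instruments than latent dimensions

Let $\mathbf V_x=\{v:x\in g(\mathbf Z,v)\}$. The *instrument is complete* for $g$ if, for every $x$, the only finite signed measure $\alpha$ on $\mathbf V_x$ satisfying

$$\int\delta(x-g(z,v))\,\alpha(dv)=0\quad\text{as a distribution in } z\in\mathbf Z$$

is $\alpha=0$. This is a condition of Newey–Powell type, of the kind one would use even if $g$ were known.

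Let $\mathbf V$ be a rectangle in $R^d$. Let $\mathcal P_D$ be the set of polynomial first stages, of degree at most $D$ in $z$ and at most $D$ in $v$, for which $g_t$ is nonsingular and $\partial_vg$ has rank $n$ on $\bar{\mathbf Z}\times\mathbf V$. For $d\ge n$ this is a nonempty open set of coefficients.

<u>Theorem 3</u>: Let $m>d\ge n$, and let $D$ exceed a constant depending only on $m,d,n$. For Lebesgue almost every true first stage $g\in\mathcal P_D$ the following holds. Every smooth model, of any dimension, that lies in $\mathcal M(\Omega)$ for some polynomial $\Omega$ and gives the true distribution of $(Y,X,Z)$ has the true feature (A). If the instrument is complete for $g$, it also has the true features (B) and (C).

Completeness of the instrument is proved in Theorem 2 but assumed in the last sentence of Theorem 3. We do not know whether Theorem 3 extends to $n<m\le d$.

<u>Example 2</u> (continued): If the errors have independent Laplace or gamma components, the deconvolution above gives a polynomial $\Omega$. Thus $d+1$ cost shifters identify the distribution of the pricing functions for almost every $g\in\mathcal P_D$. The analyst need not know $d$, or that $g$ is polynomial.

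## 5) Proofs

For a response function $\gamma$ and $\lambda\in C_c^\infty(\mathbf Z)$, put

$$R_x\lambda(\gamma)=\int\lambda(z)\,\delta(x-\gamma(z))\,dz=\int\sum_{t:\gamma(t,s)=x}\frac{\lambda(t,s)}{|\det\gamma_t(t,s)|}\,ds .$$

This is the density at $x$ of the image of $\lambda\,dz$ under $\gamma$. Write $\|\cdot\|_i$ for the $C^i$ norm. The roots in the sum are uniformly separated, so $|R_x\lambda(\gamma)|\le C\|\lambda\|_0$, where $C$ depends only on bounds for $\|\gamma\|_2$ and $1/|\det\gamma_t|$.

For $\gamma=g(\cdot,v)$ we write $R_x\lambda(v)$, and we allow $\lambda$ to depend on $x$ or $v$ as parameters. For $u(z,v)$ compactly supported in $z$, integration by parts gives

$$\begin{aligned}\partial_{x_i}R_x[u]&=R_x[\operatorname{div}_t(u\,g_t^{-1}e_i)],\\ \partial_{v_i}R_x[u]&=R_x[u_{v_i}-\operatorname{div}_t(u\,g_t^{-1}g_{v_i})],\\ 0&=R_x[u_{s_1}-\operatorname{div}_t(u\,g_t^{-1}g_{s_1})].\end{aligned}\qquad(2)$$

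Primes refer to a second model with the same distribution of $(Y,X,Z)$ as the true one. The symbol $O(\tau^{-\infty})$ means $O(\tau^{-N})$ for every $N$.

<u>Lemma 1</u>: For all $x$, $\lambda$ and bounded $b$,

$$E[b(f(x,U))R_x\lambda(\Gamma)]=E[b(f'(x,U'))R_x\lambda(\Gamma')].\qquad(3)$$

If the second model is in $\mathcal M(\Omega)$, there is a $C$ such that, for all $x,\lambda,k$ and unit functions $w$,

$$|E[w(V')R_x\lambda(\Gamma')]|\le C\|\lambda\|_0/k+C\,\Omega(Ck)\sup_v|R_x\lambda(v)|.\qquad(4)$$

Proof: For continuous $b$, both sides of (3) are continuous in $x$. Integrated against a test function $\psi(x)$, both give $\int\lambda(z)E(b(Y)\psi(X)\mid Z=z)\,dz$. Hence they agree at every $x$, and the equality extends to bounded measurable $b$. For (4), only the bounded set of values of $g'$ matters. Replace $w(V')$ by its approximation from the definition, and use (3). ∎

<u>Lemma 2</u>: Suppose that $\Gamma'$ is almost surely of the form $g(\cdot,v)$, and that the instrument is complete for $g$. Then the two models have the same features (A), (B) and (C).

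Proof: By measurable selection, $\Gamma'=g(\cdot,\tilde V)$ for a random $\tilde V\in\mathbf V$. By (3) and completeness, $(V,f(x,U))$ and $(\tilde V,f'(x,U'))$ have the same distribution over $\mathbf V_x$. This gives (B). The open sets $\mathbf V_x$ cover $\mathbf V$, so $V$ and $\tilde V$ have the same distribution, which gives (A).

A continuous $w$ with compact support in $\mathbf V_x$ is supported in $\mathbf V_y$ for all $y$ near $x$. Differentiating in $x$ therefore gives $E[h(x,U)w(V)]=E[h'(x,U')w(\tilde V)]$. Thus

$$E(h(x,U)\mid V=v)=E(h'(x,U')\mid\tilde V=v)$$

for almost every $v\in\mathbf V_x$. With regular conditional distributions, both sides are continuous in $x$. Using rational $x$, we see that for almost every $v$ they agree at all $x\in g(\mathbf Z,v)$. Integrating in $v$, with $x=g(z,v)$ or with $x$ fixed, gives (C). ∎

**Proof of theorem 1:**

We rearrange the subjects by measure-preserving maps, a device familiar from nonlinear independent component analysis (Hyvärinen and Pajunen 1999).

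Let $\rho$ be the density of $V$. Choose $i,j$ so that $\Delta=M_{v_i}(g_l)_{v_j}-M_{v_j}(g_l)_{v_i}$ is nonzero at the given point. Let $\chi\ge0$ be a bump at $(z_0,v_0)$ on whose support $\Delta$, evaluated at $x=g(z,v)$, keeps its sign. Put

$$\psi=\tfrac12(g_l-x_{0l})^2\chi,\qquad u=(\psi_{v_j}e_i-\psi_{v_i}e_j)/\rho .$$

Since $\operatorname{div}_v(\rho u)=0$, the time-$a$ flow $S_z^a$ of $u(z,\cdot)$ preserves the distribution of $V$. Set $g^a(z,v)=g(z,S_z^av)$. For small $a$, each $g^a(\cdot,v)$ is injective with nonsingular derivative.

Define $T_x^av=S_z^av$ if $g^a(z,v)=x$ for some $z$, and $T_x^av=v$ otherwise. Because $u$ has compact interior support, $T_x^av$ is smooth in $(a,x,v)$, and $T_x^a$ is a diffeomorphism of $\mathbf V$ close to the identity. Set $f^a(x,v,\varepsilon)=f(x,T_x^av,\varepsilon)$.

Given $Z=z$, the new model is the old one with $V$ replaced by $S_z^aV$, so the observed distribution is unchanged. It lies in $\mathcal M(\Omega)$, as one sees by applying the definition to a multiple of $w\circ(T_x^a)^{-1}$.

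Finally, let $z(x,v)$ solve $g(z,v)=x$. Then

$$\partial_a\big|_{a=0}EM(x,T_x^aV)=\int(M_{v_i}\psi_{v_j}-M_{v_j}\psi_{v_i})\,dv=(x_l-x_{0l})\int\chi\Delta\,dv+O(|x-x_0|^2),$$

with the integrands evaluated at $z(x,v)$. The $x_l$-derivative at $x_0$ is nonzero. Hence $\theta(x_0)$ changes with $a$. ∎

**Proof of theorem 2:**

We write the proof for jointly smooth first stages. For a general $\mathbf V$, omit all derivatives in $v$, and read "smooth" as smooth in the other variables with jointly continuous derivatives.

Given $L\ge1$, let $|u|_i$ be the maximum size of the derivatives of $u$ of order at most $i$ in $z$ and at most $L$ in $v$. Repeated use of (2) gives, uniformly in $x$,

$$|R_x[u\cos\omega s_1]|_0\le C\omega^{-p}|u|_{p+L},\qquad(5)$$

where $C$ depends only on $g,L,p$.

*Step 1: prescribing transforms.* Let $\mathcal D=\{(x,v):v\in\mathbf V_x\}$, an open set. A *chart* consists of a relatively compact open $N\subset\mathcal D$, a box $T\times S$ with closure in $\mathbf Z$, and $\kappa\in C_c^\infty(T)$. We require that, for $(x,v)\in\bar N$ and $s\in S$, the equation $g(t,s,v)=x$ has exactly one solution in $T$, and that $\kappa=1$ near it. Charts cover $\mathcal D$ by the implicit function theorem.

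<u>Lemma 3</u>: Given finitely many charts, with repetitions allowed, there is a closed set $S^*$ of arbitrarily small measure with the following property. For any smooth vector fields $H_i(x,v)$ compactly supported in $N_i$, and any $L$, there are $g_\tau\in\mathcal G$ and $\mu_{i\tau}\in C_c^\infty(T_i\times S_i)$ such that, as $\tau\to\infty$,

i) $g_\tau\to g$ in $C^L$, and $g_\tau=g$ for $s\notin S^*$;

ii) each derivative of $\mu_{i\tau}$ grows at most polynomially in $\tau$, and $\int\mu_{i\tau}\to0$;

iii) the transform of $\mu_{i\tau}$ under $g_\tau$ is $\operatorname{div}_xH_i+O(\tau^{-\infty})$, uniformly and with each $v$-derivative.

Proof: In each chart choose bumps $\chi_1(s),\dots,\chi_n(s)$ concentrated near one point of $S$. Make all their supports disjoint, across all charts, and let $S^*$ be the union of the supports. Put

$$B_l(x,v)=\tfrac12R_x[\kappa\chi_l^2g_{t_l}](v).$$

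If the bumps are concentrated enough, $B_1,\dots,B_n$ form a basis at each point of $\bar N$, because $g_t$ is nonsingular. Also $\operatorname{div}_xB_l=\frac12R_x[\kappa_{t_l}\chi_l^2]=0$ on $N$. Write $H=\sum a_lB_l$, so that $\operatorname{div}_xH=\sum\nabla_xa_l\cdot B_l$.

Let $\epsilon=\tau^{-L-1}$. For $s\in\operatorname{supp}\chi_l$ and $t\in T$, define

$$\Psi(t)=t+\epsilon\,\chi_l(s)\cos(\tau s_1)\,a_l(g(t,s,v),v)\,e_l ,$$

and let $\Psi$ be the identity elsewhere. For large $\tau$ this is a diffeomorphism in $t$, and $\kappa\circ\Psi=\kappa$. Put $g_\tau=g\circ\Psi^{-1}$ and

$$\mu_\tau=\epsilon^{-1}\kappa(t)\sum_l\chi_l(s)\cos\tau s_1 .$$

Statements (i) and (ii) are immediate. Since $\Psi$ moves only one coordinate, its Jacobian is exactly $1+\epsilon\chi_l\cos(\tau s_1)\nabla_xa_l\cdot g_{t_l}$. Changing variables, the transform of $\mu_\tau$ under $g_\tau$ is

$$R_x\mu_\tau+\sum_l\nabla_xa_l\cdot R_x[\kappa\chi_l^2\cos^2(\tau s_1)g_{t_l}],$$

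where $R_x$ refers to $g$. Now (5) gives (iii). ∎

*Step 2: the instrument is generically complete.* For a smooth function $K(x,v)$ we have

$$K=\operatorname{div}_x(x_1Ke_1)-x_1\operatorname{div}_x(Ke_1).\qquad(6)$$

Fix $j$ and a compactly supported $K$, and consider the open set of $g$ for which $\operatorname{supp}K\subset\mathcal D$. Within it, the set of $g$ admitting a $\lambda(z,x)$ with $\sup|R_x\lambda(v)-K(x,v)|<1/j$ is open. It is dense by a partition of unity, (6) and Lemma 3.

Let $K$ range over a countable family that uniformly approximates every continuous compactly supported function, with supports in any given neighborhood of its support. For a residual set of $g$, and every $x$, each $w\in C_c(\mathbf V_x)$ is then a uniform limit of transforms $R_x\lambda$. So the instrument is complete.

*Step 3: nearly cancelling weights.* Let $W$ be a finite union of rational open boxes with closures in $\mathbf Z\times R^n$. Let $\mathcal G_W$ be the open set of $g$ such that the graph of every $g(\cdot,v)$ meets $W$.

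Say that $g\in\mathcal G_W$ has property $P(W,\ell)$ if there are $A\ge\ell$ and a smooth $\lambda(z,x)$ such that

- outside $W$, $\lambda$ equals a function $\mu(z)$ with $\int\mu>1/2$;
- $\lambda$ vanishes within distance $1/A$ of $\partial\mathbf Z$, and $\|\lambda\|_\ell\le A$;
- $\sup_x\|R_x\lambda\|_{C^\ell(\mathbf V)}<A^{-\ell}$.

This property is open. We show that it is dense in $\mathcal G_W$.

Let $\mathcal D_W$ be the open set of $(x,v)$ for which $g(z,v)=x$ at some $z$ with $(z,x)\in W$. Fix a closed box $Z_0\subset\mathbf Z$. For any smooth probability density $\mu_0$ supported in $Z_0$, we can write

$$R_x\mu_0(v)=\operatorname{div}_xH(x,v)+K(x,v),$$

with $H$ and $K$ supported in compact subsets of $\mathcal D$ and $\mathcal D_W$ that do not depend on $\mu_0$.

To see this, fix $v_0$. Take a smooth probability density $\beta(x)$ compactly supported in the $v_0$-section of $\mathcal D_W$. The set $g(\mathbf Z,v_0)$ is open and connected, so it has a relatively compact connected open subset $O$ containing $g(Z_0,v_0)$ and $\operatorname{supp}\beta$. These inclusions persist for $v$ near $v_0$. There $R_x\mu_0(v)-\beta(x)$ has integral zero in $x$. It is therefore the divergence of a field compactly supported in $O$, which can be chosen to depend linearly and continuously on it. A partition of unity in $v$ gives the decomposition.

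Cover the two compact sets by charts, and apply (6) to the pieces of $K$. This gives

$$R_x\mu_0=\sum_i\psi_i(x)\operatorname{div}_xH_i,$$

where for each $i$ either $\psi_i=1$, or $\bar T_i\times\bar S_i\times\operatorname{supp}\psi_i\subset W$. The charts do not depend on $\mu_0$. We can thus take $S^*$ from Lemma 3 first, and then choose $\mu_0$ to vanish for $s$ near $S^*$.

Under $g_\tau$, the function $\lambda=\mu_0-\sum\psi_i\mu_{i\tau}$ has transform $O(\tau^{-\infty})$. Taking $A$ to be a large fixed power of $\tau$ shows that $g_\tau$ has $P(W,\ell)$ for large $\tau$. Since $L$ was arbitrary, the property is dense.

*Step 4: making the error arbitrarily small.* An arbitrary rate $\Omega$ requires more than a power saving. We add ever faster oscillations reaching ever closer to the boundary, in the spirit of Boman (1993).

<u>Lemma 4</u>: Fix $g$ and $L$, and let $\ell$ be large enough. Let $A,\lambda$ be as in $P(W,\ell)$. For every $x$ and $\eta>0$ there are $\lambda^*\in C_c^\infty(\mathbf Z)$ and a smooth $\sigma(z,v)$ with

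$$\|\lambda^*-\lambda(\cdot,x)\|_0\le2/A,\qquad|\sigma|_L\le2A^{-2L-2},\qquad\sup_v|R_x[\lambda^*(1+\sigma)]|<\eta .$$

Proof: Let $N$ be an integer fixed below, and $p=2N+L+2$. Call $(\lambda,\sigma)$ an *$A$-pair* if

- $\lambda$ vanishes within distance $1/A$ of $\partial\mathbf Z$;
- $|\lambda|_i,|\sigma|_i\le A^{i+1}$ for $i\le p+L$;
- the residual $r=R_x[\lambda(1+\sigma)]$ satisfies $|r|_0\le A^{-N}$.

For large $\ell$, $(\lambda(\cdot,x),0)$ is an $A$-pair. We turn any $A$-pair with large $A$ into an $A^2$-pair.

Take $0\le\chi\le1$ equal to 1 at distance at least $1/(2A)$ from $\partial\mathbf Z$, and to 0 within distance $1/(4A)$, with $|\chi|_i\le CA^i$. The residual vanishes unless the level set $\{g(\cdot,v)=x\}$ meets $\operatorname{supp}\lambda$. In that case $R_x[\chi^2](v)\ge cA^{-m}$. Hence

$$a(v)=-2A\,r(v)/R_x[\chi^2](v),$$

extended by zero, is smooth. By (2), $|a|_0\le CA^{N_0-N}$, where $N_0$ depends only on $L$ and $m$. Fix $N=N_0+4L+3$ and put

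$$\tilde\lambda=\lambda+A^{-1}\chi\cos A^2s_1,\qquad\tilde\sigma=\sigma+a\chi\cos A^2s_1 .$$

The mean of the squared cosine cancels $r$. The new residual is

$$R_x\big[(A^{-1}(1+\sigma)+a\lambda)\chi\cos A^2s_1\big]+\frac a{2A}R_x[\chi^2\cos2A^2s_1].$$

By (5), its norm is at most $CA^{-2p}A^{p+L+1}\le A^{-2N}$. The other requirements for an $A^2$-pair are immediate. Moreover $\|\tilde\lambda-\lambda\|_0\le1/A$ and $|\tilde\sigma-\sigma|_L\le A^{-2L-2}$. Iterate through $A,A^2,A^4,\dots$, and stop when the residual is below $\eta$. ∎

*Step 5: the residual set.* Say that $g\in\mathcal G_W$ has property $Q(W,j)$ if there are $k\ge j$ and finitely many pairs $(x_a,\lambda_a)$ satisfying two conditions. First,

$$\sum_aR_{x_a}\lambda_a(\gamma)\ge1/4\qquad(7)$$

for every $\gamma$ with $\|\gamma\|_2\le j$ and $|\det\gamma_t|\ge1/j$ whose graph misses $W$. Second,

$$\sum_a\Big(\|\lambda_a\|_0/k+k\,\Omega(k^2)\sup_v|R_{x_a}\lambda_a(v)|\Big)<1/j.\qquad(8)$$

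The property is open, since (7) does not involve $g$. To prove density, Baire's theorem lets us start from a $g$ that has $P(W,\ell)$ for all $\ell$. Fix $L$ and take $\ell$ large.

Let the $x_a$ be the points of a grid of mesh $A^{-2}$ in $[-j-1,j+1]^n$. Apply Lemma 4 at each point to obtain $\lambda_a^*,\sigma_a$, and set $\lambda_a=A^{-2n}\lambda_a^*$.

For $\gamma$ as in (7), the function $x\mapsto R_x[\lambda(\cdot,x)](\gamma)$ has Lipschitz constant at most $C_jA$, by (2). Its integral is

$$\int\lambda(z,\gamma(z))\,dz=\int\mu>1/2 .$$

The sum in (7) differs from this integral by at most $C_j/A$. So (7) holds for large $\ell$.

Let $\beta$ be a cutoff equal to 1 near 0 and supported in the ball of radius $1/4$. Obtain $\tilde g$ by replacing the first component of $g$ with

$$g_1-\sum_a\beta(A^2(g-x_a))\,(g-x_a)_1\frac{\sigma_a}{1+\sigma_a}.$$

Then $\|\tilde g-g\|_L\le CA^{-2}$, uniformly in $\eta$. The level sets at $x_a$ are unchanged, and on them $\det\tilde g_t=\det g_t/(1+\sigma_a)$. So the transform of $\lambda_a^*$ at $x_a$ under $\tilde g$ is $R_{x_a}[\lambda_a^*(1+\sigma_a)]$, which is below $\eta$ in absolute value. The norms $\|\lambda_a\|_0$ are bounded independently of $\eta$. Choosing first $k$ and then $\eta$ gives (8) for $\tilde g$, which proves density.

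Let $\mathcal G_0$ be the residual set of Step 2, minus the countably many nowhere dense sets $\{g\in\mathcal G_W: Q(W,j)\text{ fails}\}$.

*Step 6: identification.* Let $g\in\mathcal G_0$, and let $v'$ be in the support of $V'$. Suppose that $\gamma=g'(\cdot,v')$ differs from every $g(\cdot,v)$. By compactness of $\mathbf V$, there is a $W$ with $g\in\mathcal G_W$ whose closure misses the graph of $\gamma$. The graphs of all primed response functions with index near $v'$ also miss $W$.

Let $w\ge0$ be a unit function supported in that neighborhood, with $Ew(V')>0$. For all large $j$, (7), (4) and (8) give

$$\tfrac14Ew(V')\le\sum_aE[w(V')R_{x_a}\lambda_a(\Gamma')]\le C/j ,$$

a contradiction. So $\Gamma'$ is almost surely of the form $g(\cdot,v)$, and Lemma 2 finishes the proof. ∎

**Proof of theorem 3:**

The range of an overdetermined Radon transform satisfies pseudodifferential equations (Guillemin and Sternberg 1979). We show that, for almost every polynomial $g$, the only response functions obeying these equations are the true ones.

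Treat $\xi\in R^n\setminus0$ as a row vector. Write $G=\partial_vg$, and let $H$ be the Hessian of $\xi g$ in $v$. On $\mathcal C=\mathbf Z\times\mathbf V\times(R^n\setminus0)$ define

$$\Phi(z,v,\xi)=(g,z,\xi\partial_zg)=(x,z,\zeta),\qquad\pi(z,v,\xi)=(g,v,\xi G)=(x,v,\eta).$$

Put $\Sigma=\Phi(\mathcal C)$, and call the fibers of $\pi$ *leaves*. Within a leaf, $z$ determines $\xi$. A point of $\mathcal C$ is *bad* if $d\Phi$ is not injective there, or if another point of $\mathcal C$ has the same image.

We use two facts on semialgebraic sets (Bochnak, Coste and Roy 1998, chapters 2 and 9). If such a set in $R^a\times R^b$ has dimension at most $a+e$, then almost all its fibers over $R^a$ have dimension at most $e$. The image of such a set under a polynomial map is a finite union of smooth submanifolds, over each of which the map has a smooth section.

*Step 1: generic properties.* Almost every $g\in\mathcal P_D$ satisfies the following.

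(G1) The bad points of any leaf form a set of dimension less than $m-d$.

(G2) Suppose a polynomial $Q(G,H)$ of degree at most $n+d$ vanishes on a subset of dimension $m-d$ of the leaf $(x,v,\eta)$. Then it vanishes whenever $H$ is symmetric and $\eta$ is in the row space of $G$.

(G3) For each $z$, the 2-jet of $g(\cdot,v)$ at $z$ is an injective immersion as a function of $v$.

(G4) For each $k$, the coefficients of $g_1^k$, as a polynomial in $z$, span all polynomials in $v$ of degree at most $kD$.

For (G1) and (G2), let $N$ exceed the number of parameters $(x,v,\eta,Q)$. Take $D$ large enough that 3-jets at any $2N$ distinct points can be prescribed. Consider $N$ points $(z_i,\xi_i)$ of one leaf, with distinct $z_i$. Each has $m+n$ coordinates, and lying in the leaf imposes $n+d$ independent conditions. Each of the following lowers the dimension by at least one more per point.

- The point satisfies $Q=0$, for a $Q$ not identically zero on $\{(\xi,G,H):\xi G=\eta\}$. That manifold has a rational parametrization, so the zero set has lower dimension.
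- The map $d\Phi$ is not injective. This is a nontrivial algebraic condition on $\xi\partial_z\partial_vg$, because $d\le m$.
- There is a second preimage $(z_i,\tilde v_i,\tilde\xi_i)$, necessarily with $\tilde v_i\ne v$. This adds $d+n$ coordinates and $m+n$ conditions.

For almost every $g$, the configurations of each kind, with their parameters, therefore have dimension less than $N+N(m-d-1)=N(m-d)$. A failure of (G1) or (G2) would give a family of dimension $N(m-d)$.

A failure of (G3) involves at most $m+2d$ parameters and $n\binom{m+2}2>m+2d$ conditions. For each $k$, (G4) is a maximal rank condition on the coefficients of $g_1$. It holds for $g_1=(1+z_1v_1+\dots+z_dv_d)^D$, and hence almost everywhere.

*Step 2: a first-order constraint.* Let the second model have dimension $d'$. By the Borel–Cantelli lemma applied to dyadic cubes, almost every $v'$ has a $c>0$ such that $P(|V'-v'|\le r)\ge cr^{d'+1}$ for all $r\le1$. Fix such a $v'$, and put $\gamma=g'(\cdot,v')$. Applying (4) to $w=(r-|\cdot-v'|)_+$, and using (2), gives

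$$|R_x\lambda(\gamma)|\le Cr\|\lambda\|_1+Cr^{-d'-2}\Big(\|\lambda\|_0/k+\Omega(Ck)\sup_v|R_x\lambda(v)|\Big).$$

Take $1/r$ and $k$ to be suitable powers of $\tau$. Since $\Omega$ is polynomial, we obtain, for real or complex $\lambda_\tau$ with $\|\lambda_\tau\|_1$ polynomially bounded,

$$\sup_v|R_x\lambda_\tau(v)|=O(\tau^{-\infty})\quad\Longrightarrow\quad R_x\lambda_\tau(\gamma)\to0.\qquad(9)$$

Let $\Phi_\gamma(z,\xi')=(\gamma(z),z,\xi'\partial\gamma(z))$. Its image lies in $\Sigma$. To see this, suppose that $\Phi_\gamma(z_0,\xi')\notin\Sigma$. Take $x=\gamma(z_0)$ and $\lambda_\tau=\chi e^{i\tau\xi'(\gamma-x)}$, with $\chi$ a small bump at $z_0$. On $\operatorname{supp}\chi$ the phase has no critical point along any level set $\{g(\cdot,v)=x\}$, so the hypothesis of (9) holds. But $R_x\lambda_\tau(\gamma)=R_x\chi(\gamma)>0$, a contradiction.

*Step 3: avoiding bad points.* Let $\iota(z,\xi')=(z,v,\xi)$ be any smooth local map into $\mathcal C$ with $\Phi\circ\iota=\Phi_\gamma$. It is an injective immersion. Differentiating $g(z,v)=\gamma(z)=x$ and multiplying by $\xi$ gives

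$$\eta\,dv=(\xi-\xi')\,dx.\qquad(10)$$

Hence $d\eta\wedge dv$ vanishes on tangent vectors with $dx=0$, and $\pi\circ\iota$ has rank at most $n+d$. Near a point of maximal rank, its fibers have dimension at least $m-d$. By (G1), the image of $\iota$ cannot consist of bad points.

If $\Phi_\gamma$ mapped an open set into the image of the bad points, Baire's theorem would put a smaller open set into one of the submanifolds with a smooth section. This would give just such an $\iota$. Therefore, for a dense set of $(z_0,\xi_0')$, we have $\Phi_\gamma(z_0,\xi_0')=\Phi(c_0)$ with $c_0$ not bad.

We work near such a point, letting $v$ range over a neighborhood in $R^d$. There $\Phi$ is an embedding onto a conic submanifold of codimension $m-d$. By compactness of $\mathbf V$, no distant point of $\mathcal C$ is mapped nearby. Thus $\iota=\Phi^{-1}\circ\Phi_\gamma$ is smooth. Also $\pi$ is a submersion, because both the kernel of $d\Phi$ and the cokernel of $d\pi$ are described by the pairs $(\alpha,\beta)$ with

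$$G\beta=0,\qquad\alpha\,\partial_zg+\xi\,\partial_z(G\beta)=0 .$$

*Step 4: a second-order constraint.* Let $p(x,z,\zeta)$ be homogeneous of degree one in $\zeta$, vanish on this submanifold, and have small conic support. Define

$$E_\gamma=p_\zeta\cdot\partial_z+p_x\cdot\partial_{\xi'},$$

with coefficients evaluated at $\Phi_\gamma$. Define $E$ on $\mathcal C$ in the same way, using $g(\cdot,v)$ for each $v$.

Differentiate the identities $p\circ\Phi_\gamma=0$ and $p\circ\Phi=0$ in $z$ and in the covector. This shows that both fields are carried to $p_\zeta\cdot\partial_z-p_z\cdot\partial_\zeta$. Hence $\iota$ carries $E_\gamma$ to $E$. Differentiating $p\circ\Phi=0$ in $v$ shows that $E\eta=0$, so $E$ is tangent to the leaves. We claim that

$$\operatorname{div}E_\gamma=(\operatorname{div}E)\circ\iota.\qquad(11)$$

We use the following form of the standard expansion (Hörmander 1985, Theorem 18.1.17 and Lemma 18.2.1). Let $P_x$ be a properly supported pseudodifferential operator in $z$, with classical symbol $p_1+p_0+\cdots$ depending smoothly on $x$. Then, up to a smooth function,

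$$P_x\delta(x-\gamma)=(2\pi)^{-n}\int e^{i\xi'(\gamma(z)-x)}q(z,\xi')\,d\xi',\qquad q\sim q_1+q_0+\cdots .$$

Here $q_k$ is $p_k\circ\Phi_\gamma$ plus terms involving derivatives of $p_{k+1},\dots,p_1$ at $\Phi_\gamma$. With $p_1=p$,

$$q_0=p_0\circ\Phi_\gamma-iT_\gamma,\qquad T_\gamma=\tfrac12\sum p_{\zeta_j\zeta_k}\,\xi'\partial_j\partial_k\gamma+\sum p_{x_l\zeta_j}\partial_j\gamma_l .$$

The expansion is uniform in smooth compact parameters.

Apply it first to $g(\cdot,v)$. Since $\Phi$ is an embedding, we can choose $p_0,p_{-1},\dots$ successively, with supports in a fixed small conic set, so that every $q_k$ vanishes for every $v\in\mathbf V$. Then $P_x\delta(x-g(\cdot,v))$ is smooth uniformly in $v$, and $p_0\circ\Phi=iT_{g(\cdot,v)}$.

For any bump $\chi$, the functions $\lambda_\tau=P_x^{\,t}(\chi e^{-i\tau\xi'(\gamma-x)})$ now satisfy the hypothesis of (9). For $\gamma$ we have $q_1=0$, so stationary phase gives

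$$R_x\lambda_\tau(\gamma)\to R_x[\chi\,q_0(\cdot,\xi')](\gamma).$$

As $x,\chi,\xi'$ are arbitrary, $q_0=0$. Thus $T_\gamma=T_{g(\cdot,v)}$ at corresponding points. Direct differentiation gives $\operatorname{div}E_\gamma=\sum p_{z_j\zeta_j}+2T_\gamma$, and likewise for $E$. This proves (11).

*Step 5: $v$ is locally constant.* Let $p$ run over $m-d$ local defining functions. The fields $E$ are independent, since $p_\zeta=p_x=0$ forces $p_z=0$. They therefore span the tangent spaces of the leaves. They are tangent to the image of $\iota$, and they preserve $\xi-\xi'$ there.

Locally, the image of $\iota$ is thus $\pi^{-1}(\Lambda)$ for a manifold $\Lambda$ of dimension $n+d$, and $\xi-\xi'=\sigma\circ\pi$ for a function $\sigma$ on $\Lambda$. By (10),

$$\eta\,dv=\sigma\,dx\quad\text{on }\Lambda.\qquad(12)$$

Write $\Lambda=\{F=0\}$ with $d$ independent equations, and extend $\sigma$ smoothly. The map $\Theta=(z,\ \xi-\sigma\circ\pi,\ F\circ\pi)$ is a local diffeomorphism. Let $J$ be its Jacobian with respect to $(\xi,v)$. It carries $E$ to a field that has no $F$-component and equals $E_\gamma$ on $F=0$. Hence, on the image of $\iota$,

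$$\operatorname{div}E_\gamma=\operatorname{div}E+E\log|J| .$$

By (11), $J$ is locally constant on each leaf in that image. On a leaf the derivatives of $F$ and $\sigma$ are fixed, so $J$ is a polynomial in $(G,H)$ of degree at most $n+d$. By (G2), it is constant on the whole set described there.

For $e\in R^d$, consider the linear system in $(\delta\xi,\delta v)$ given by

$$\delta\xi=d\sigma(\delta x,\delta v,\delta\eta),\qquad dF(\delta x,\delta v,\delta\eta)=0,$$

where $\delta x=G\,\delta v$ and $\delta\eta=\delta\xi\,G+(H\delta v+e)^T$. Its determinant is $J\ne0$. Write the solution for $\delta v$ as $Me$.

Replacing $H$ by $H+K$ multiplies $J$ by $\det(I-MK)$. Hence $\operatorname{tr}(MK)=0$ for all symmetric $K$. On the other hand, (12) gives $d\eta\wedge dv=d\sigma\wedge dx$ on $\Lambda$. Evaluated on two solutions, this reads $e_1^TMe_2=e_2^TMe_1$. So $M$ is symmetric, and therefore $M=0$.

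Every solution thus has $\delta v=0$ and $\delta x=0$. The map $e\mapsto\delta\eta$ is injective, since $\delta\eta=0$ gives $\delta\xi=0$ and then $e=0$. So the tangent spaces of $\Lambda$ contain all the $\eta$-directions. Since $x$ is a submersion on $\Lambda$, it follows that locally $\Lambda=\{v=v(x)\}$. By (12), $\sigma=\eta\,\partial v(x)$.

Now take $F=v-v(x)$ and this expression for $\sigma$. Then

$$J=\det(I_n-G\,\partial v)\det(I_d-\partial v\,G)=\det(I_n-G\,\partial v)^2 .$$

At $G=a\eta$, with $a$ a nonzero column vector, this equals $(1-\eta\,\partial v\,a)^2$. It must be constant in $a$, so $\eta\,\partial v=0$. Since $\eta$ ranges over an open set, $\partial v=0$. Therefore $\gamma=g(\cdot,v)$ near $z_0$ for a fixed $v\in\mathbf V$.

*Step 6: conclusion.* The points $z_0$ are dense in $\mathbf Z$. By compactness and (G3), each $z$ has a unique $v(z)\in\mathbf V$ whose 2-jet at $z$ is that of $\gamma$, and $v(z)$ is smooth. It is locally constant on a dense open set, so it is constant.

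Thus $\Gamma'=g(\cdot,\tilde V)$ almost surely, for a random $\tilde V\in\mathbf V$. The observed distribution gives $Eg_1(z,V)^k=Eg_1(z,\tilde V)^k$ for all $z$ and $k$. By (G4), $V$ and $\tilde V$ have the same moments, and being bounded they have the same distribution. This proves (A). If the instrument is complete, Lemma 2 gives (B) and (C). ∎
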